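\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{{\cal X}}
\newcommand{\YY}{{\cal Y}}
\newcommand{\indic}{{\bf 1}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\begin{document}

\title{A short proof of Combes' extension of McDiarmid's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combes showed that a function of independent variables which is Lipschitz on a set of high probability concentrates around its conditional expectation. We prove this without extending the function, by applying McDiarmid's inequality to the distance from the tail event. The proof takes a few lines and gives a stronger bound, with no additive bias. It also works in general metric spaces.
\end{abstract}

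\section{Introduction}
Let $X=(X_1,\dots,X_n)$ have independent entries and take values in $\XX\subset\RR^n$. The sets and functions in our statements are assumed Borel. Fix weights $c_1,\dots,c_n\ge 0$, not all zero, and write
$$
\bar c=\sum_{i=1}^n c_i,\qquad v=\sum_{i=1}^n c_i^2,\qquad d_c(x,y)=\sum_{i=1}^n c_i\indic(x_i\ne y_i).
$$
A function has $c$-bounded differences if, for each $i$, changing only its $i$-th argument moves its value by at most $c_i$. Our proof quotes one result, the classical inequality of McDiarmid.
\begin{proposition}[\hspace{1sp}\cite{mcdiarmid}]\label{prop:mcd}
Let $g:\RR^n\to\RR$ have $c$-bounded differences. For every $\epsilon\ge0$,
$$
\PP[g(X)-\EE[g(X)]\ge\epsilon]\le\exp(-2\epsilon^2/v).
$$
\end{proposition}
Combes~\cite{combes} treats functions that are regular on a subset $\YY\subset\XX$ and unrestricted elsewhere.
\begin{definition}[Lipschitz on a subset]\label{def:lip}
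A function $f:\XX\to\RR$ is $d_c$-Lipschitz on $\YY$ if $|f(x)-f(y)|\le d_c(x,y)$ for all $x,y\in\YY$.
\end{definition}
Throughout, $p=\PP[X\notin\YY]<1$ and $m=\EE[f(X)\mid X\in\YY]$. The number $m$ is finite because such an $f$ is bounded on $\YY$. The main theorem of~\cite{combes} is that, for every $\epsilon\ge0$,
\begin{equation}\label{eq:combes}
\PP[f(X)-m\ge\epsilon+p\bar c]\le p+\exp(-2\epsilon^2/v).
\end{equation}

The hypothesis needs a comment. In~\cite{combes} it is worded for pairs $x,y\in\YY$ that differ in a single entry. The proof there begins by declaring this equivalent to Definition~\ref{def:lip}, and then works with Definition~\ref{def:lip}. The two conditions agree when $\YY$ is a product set, but not in general, and \eqref{eq:combes} is false under the single-entry condition.
\begin{example}\label{ex:counter}
Let $X$ be uniform on $\{0,1\}^n$ with $n\ge2$. Let $\YY$ be the cube without its $n$ unit vectors, so that $p=n2^{-n}\le1/2$, and let $f(x)=-M\indic(x=0)$. The origin has no neighbour in $\YY$, so the single-entry condition holds for every $c$ and $M$. With probability $1-2^{-n}\ge3/4$ we have $f(X)-m=M/(2^n-n)$. Hence \eqref{eq:combes} fails if we choose $\epsilon$ with $\exp(-2\epsilon^2/v)<1/4$ and then take $M$ large.
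\end{example}
The theorem must therefore be read with Definition~\ref{def:lip}. We prove it in that form, with the same constants and no further assumption.

\section{Related work}
Kutin~\cite{kutin} and Warnke~\cite{warnke} obtain concentration when the differences of $f$ are typically small. Their bounds also involve the worst-case differences, which \eqref{eq:combes} does not.

The simplest earlier proof of \eqref{eq:combes} that we know is the original one. It replaces $f$ by its McShane extension~\cite{mcshane}, $g(x)=\inf_{y\in\YY}\{f(y)+d_c(x,y)\}$, which is Lipschitz everywhere and equal to $f$ on $\YY$. This gives concentration around $\EE[g(X)]$. A second argument then bounds $g$ outside $\YY$, in order to move the centre from $\EE[g(X)]$ to $m$.

Bobkov, Nayar and Tetali~\cite{bobkov} combine the same extension with Orlicz norm estimates. They show that conditioning on $\YY$ multiplies the subgaussian constant of a metric probability space by at most $C\log(e/(1-p))$. This already gives concentration around $m$ without a bias, and it is better than our bound when $p$ is very close to $1$. Because of the large absolute constant $C$, it does not recover \eqref{eq:combes}.

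The device we use, applying a concentration inequality to the distance from a set, is classical. It is the usual way to derive isoperimetric inequalities from bounded differences~\cite{mcdiarmid,boucheron}. It also serves to pass from means to medians in \cite[Proposition~1.7]{ledoux}, where the measure of a set multiplies the deviation, much as $1-p$ does below. Our contribution is to observe that, when the set is the tail event inside $\YY$, averaging the hypothesis over $\YY$ proves Combes' theorem at once.

\section{Generalized McDiarmid's Inequality}
\subsection{Statement}
We obtain \eqref{eq:combes} together with a sharper form of it.
\begin{proposition}\label{prop:main}
Let $f$ be $d_c$-Lipschitz on $\YY$. For every $t\ge0$,
\begin{equation}\label{eq:main}
\PP[f(X)-m\ge t]\le p+\exp\left(-\frac{2(1-p)^2t^2}{v}\right).
\end{equation}
Moreover, \eqref{eq:combes} holds for every $\epsilon\ge0$.
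\end{proposition}
We make three comments.
\begin{itemize}
\item[(i)] For $\YY=\RR^n$ both bounds reduce to Proposition~\ref{prop:mcd}, so any proof of them must use or reprove it. The proof in~\cite{combes} quotes it too.
\item[(ii)] The proof below needs no extension of $f$, no estimate of $f$ or of a substitute for it outside $\YY$, and no change of centre. Outside $\YY$, its one computation uses only that distances are nonnegative.
\item[(iii)] Suppose $c_i=1$ for all $i$, and let $s=\sqrt{(n/2)\log(1/\delta)}$. With probability at least $1-p-\delta$, inequality \eqref{eq:combes} bounds $f(X)-m$ by $s+pn$, and \eqref{eq:main} bounds it by $s/(1-p)$. For fixed $p,\delta\in(0,1)$, the first is of order $n$ and the second of order $\sqrt n$.
\end{itemize}
The idea is that the points of $\YY$ where $f$ exceeds $m$ by $t$ are far from $X$ on average, and a set that is far from $X$ on average has small probability.

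\subsection{Proof}
Let $A=\{a\in\YY: f(a)\ge m+t\}$. Since $\PP[f(X)-m\ge t]\le p+\PP[X\in A]$, we may assume that $A$ is nonempty. The distance\footnote{For discrete $X$ there is no issue of measurability. In general, run the same lines with a nonempty compact $K\subset A$ in place of $A$, and take the supremum of $\PP[X\in K]$ over $K$. Then $h$ is Borel, because $\{h\le r\}$ is a finite union of cylinders over coordinate projections of $K$, hence closed.}
$$
h(x)=\min_{a\in A}d_c(x,a),\qquad x\in\RR^n,
$$
is nonnegative, vanishes on $A$, and has $c$-bounded differences by the triangle inequality. For $x\in\YY$ and $a\in A$ we have $d_c(x,a)\ge f(a)-f(x)\ge t+m-f(x)$. Hence, by the definition of $m$,
$$
\EE[h(X)]\ge\EE[(t+m-f(X))\indic(X\in\YY)]=(1-p)t .
$$
McDiarmid's inequality for $-h$ now gives \eqref{eq:main}:
$$
\PP[X\in A]\le\PP\big[\EE[h(X)]-h(X)\ge(1-p)t\big]\le\exp\left(-\frac{2(1-p)^2t^2}{v}\right).
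$$
For \eqref{eq:combes}, take $t=\epsilon+p\bar c$. As $f$ varies by at most $\bar c$ on $\YY$, a nonempty $A$ forces $t\le\bar c$, and then $(1-p)t\ge t-p\bar c=\epsilon$. \qed

\section{Example: Triangles in a Random Graph}
We revisit an application from~\cite{warnke,combes} to show how Definition~\ref{def:lip} can be checked. Let $X\in\{0,1\}^n$, with $n=\binom N2$ and $N\ge3$, list the edges of a random graph on $N$ vertices, each present independently with probability $q>0$. Let $f$ count triangles. Let $\YY$ be the set of graphs in which any two vertices have at most $D=2(N-2)q^2$ common neighbours. Chernoff's bound and a union bound give $p\le n\exp(-(N-2)q^2/3)$.

Within $\YY$, adding or deleting an edge changes $f$ by at most $D$. The set $\YY$ is closed under deleting edges. So, as noted for monotone sets in~\cite{bobkov}, any two graphs of $\YY$ are joined by a shortest Hamming path that passes through their intersection and stays in $\YY$. Thus $f$ is $d_c$-Lipschitz on $\YY$ with $c=(D,\dots,D)$.

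Since $f\ge0$, we have $m\le\EE[f(X)]/(1-p)$. By \eqref{eq:main}, for $\delta\in(0,1)$, with probability at least $1-p-\delta$,
$$
f(X)\le\frac1{1-p}\left(\binom N3q^3+D\sqrt{\frac n2\log\frac1\delta}\right).
$$
The bias $pnD$ that \eqref{eq:combes} would add does not appear.

\section{Extension to general metric spaces}
\subsection{Statement}
The metric version of the theorem in~\cite{combes} follows in the same way. Let $X$ take values in a separable metric space $(\XX,d)$, with $\EE[d(X,x_0)]<\infty$ for some $x_0$, so that Lipschitz functions of $X$ are integrable. Define the nonincreasing function
$$
\Phi(\epsilon)=\sup_g\PP[g(X)-\EE[g(X)]\ge\epsilon],
$$
where $g$ ranges over the $1$-Lipschitz functions on $\XX$. Let $W$ be the Wasserstein distance between the laws of $X$ given $X\in\YY$ and given $X\notin\YY$. That is, $W$ is the infimum of $\EE[d(Z,Z')]$ over couplings $(Z,Z')$ of these two laws. If $p=0$, set $W=0$.
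\begin{proposition}\label{prop:metric}
Suppose that $|f(x)-f(y)|\le d(x,y)$ for all $x,y\in\YY$. For every $t\ge0$,
$$
\PP[f(X)-m\ge t,\ X\in\YY]\le\Phi\big(t-p\min(t,W)\big).
$$
In particular, for every $\epsilon\ge0$,
$$
\PP[f(X)-m\ge\epsilon+pW]\le p+\Phi(\epsilon).
$$
\end{proposition}
The second bound is the one established by the argument in~\cite{combes}. The statement printed there omits the term $p$, which is needed. Indeed, for $f=M\indic(x\notin\YY)$ with $\epsilon>0$ and $M$ large, the left side equals $p$, whereas $\Phi(\epsilon)\to0$ as $\epsilon\to\infty$.
\begin{example}
For a standard Gaussian vector in Euclidean $\RR^n$ one has $\Phi(\epsilon)\le\exp(-\epsilon^2/2)$, see~\cite{ledoux}. So any $f$ that is $1$-Lipschitz on $\YY$ satisfies
$$
\PP[f(X)-m\ge t]\le p+\exp\left(-(1-p)^2t^2/2\right),\qquad t\ge0.
$$
This is independent of the dimension, while the corresponding bound in~\cite{combes} has the bias $\sqrt{2np/(1-p)}$.
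\end{example}

\subsection{Proof}
Define $A$ as before, assume it is nonempty, and let $h(x)=\inf_{a\in A}d(x,a)$. This function is $1$-Lipschitz, and again $h\ge t+m-f$ on $\YY$, so
$$
\EE[h(X)\mid X\in\YY]\ge t .
$$
If $p>0$, every coupling $(Z,Z')$ as above satisfies
$$
\EE[h(Z')]\ge\EE[h(Z)]-\EE[d(Z,Z')]\ge t-\EE[d(Z,Z')].
$$
Together with $h\ge0$, this gives $\EE[h(X)\mid X\notin\YY]\ge t-\min(t,W)$. Therefore $\EE[h(X)]\ge t-p\min(t,W)$, and this also holds when $p=0$. Since $h$ vanishes on $A$, the definition of $\Phi$ with $g=-h$ yields
$$
\PP[X\in A]\le\Phi(\EE[h(X)])\le\Phi\big(t-p\min(t,W)\big).
$$
For the second bound, take $t=\epsilon+pW$, so that $t-p\min(t,W)\ge\epsilon$, and add $\PP[X\notin\YY]$. \qed

\section{Conclusion}
Combes' inequality follows from McDiarmid's inequality and one estimate: the mean distance from $X$ to the tail event inside $\YY$ is at least $(1-p)t$. The Lipschitz extension can thus be dropped from the proof, and the additive bias can be replaced by a factor $1-p$ on the deviation, in product spaces and in general metric spaces alike.

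\end{document}
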